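# Approximating the Koopman Operator under Unknown Sensor Noise: Noise-Blind Extended Dynamic Mode Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies Extended Dynamic Mode Decomposition (EDMD) when the states are measured with additive, i.i.d., zero-mean noise of unknown distribution. We assume a compact state space of known radius and a uniformly nonsingular Gram matrix. The sampled states are otherwise arbitrary. For every continuous system and continuous dictionary, we recover the noise-free EDMD matrix asymptotically and almost surely, without Koopman invariance. We then obtain rates, uniform over the sampled states, when the noise has finite variance, the Gram bound is known, and the dictionary spans the components of the dynamics. The last condition holds for every invariant dictionary that contains the state. For $C^p$ dictionaries with $p>1$, the rate is $(\log\log N/\log N)^p$, which cannot be improved over this class even when the noise is known. For dictionaries of exponential type, such as polynomials and sinusoids, a variant attains $N^{-1/2}$ under sub-Gaussian noise. The estimators solve nonconvex problems, and we make no claim about their computational cost.

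## I. INTRODUCTION

The Koopman operator represents a nonlinear system by its linear action on functions. EDMD approximates this action on a dictionary by least squares. Sensor noise passes through the dictionary along with the state, and the resulting bias does not vanish as data accumulate.

Haseli and Cortés [1] correct this bias with weighted total least squares. Their Theorem 4.6 gives convergence in probability, without a rate, for invariant dictionaries. The correction uses the mean and covariance of the lifted noise at each sample, which depend on the noise distribution and on the unobserved true state. This paper shows that neither needs to be known.

*Literature Review.* EDMD was introduced in [2], and its noise-free convergence is studied in [3]. Bias corrections for linear observables appear in [4], [5]. The methods of [6], [7] handle noise that is centered at the level of the observables, a property that nonlinear lifting generally destroys. When the noise distribution is known, errors-in-variables regression has root-$N$ estimators for polynomials [8], and smoothness-dependent rates for other functions [9], [10]. When it is unknown, [11] identifies scalar regression functions under regularity conditions and proposes a sieve estimator.

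The closest work is that of Gassiat, Le Corff, and Lehéricy [12] on deconvolution of i.i.d. signals with unknown noise. Its sequel [13] states nearly parametric bounds for the characteristic function near the origin, and logarithmic bounds for the distribution. Both require a two-sided dependence condition and a prescribed closed class of signals that satisfy it. For snapshot pairs, this condition fails whenever the dynamics ignores a nonconstant coordinate sampled independently of the others. We borrow from [12] the cross-multiplied contrast and the comparison of complex zeros. Polynomial extrapolation of characteristic functions comes from [14], and our lower bounds use moment matching as in [15].

*Statement of Contributions:* We work under the standing assumptions of Section III.¹

- Theorem 4.1 gives almost sure consistency for all continuous systems and dictionaries. It needs no noise model, invariance, dependence condition, or sampling distribution. The new step is to select, among the explanations of the data, one with the fewest complex zeros in a weighted sense.
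- Theorem 5.2 gives rates from logarithmic to $N^{-1/2}$ for dictionaries that span the components of the dynamics and are smoother than $C^1$. It requires finite noise variance, and sub-Gaussian noise for the exact rate $N^{-1/2}$. The new step is a contraction argument based on exponential tilting.
- Section VI shows that the rates for $C^p$ and analytic classes are those of the known-noise problem, the latter up to the constant in the exponent. It also shows that invariance alone does not give a polynomial rate.

¹ We write $|\cdot|$ for the Euclidean norm and $s\cdot x$ for the bilinear product. The ball of radius $R$ about $0$ in $\mathbb R^n$ is $\mathbb B$, and $\mathcal P$ is the weakly compact set of probability measures on $\mathbb B\times\mathbb B$. Positive constants $c,C$ may change between occurrences. We set $h_N=\log\log N/\log N$.

## II. PRELIMINARIES

### A. The Koopman Operator and EDMD

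The system $x^+=T(x)$ on $\mathcal M\subset\mathbb R^n$ has Koopman operator $f\mapsto f\circ T$. Let $D:\mathbb R^n\to\mathbb R^{1\times N_d}$ be a dictionary. For a compactly supported probability measure $\nu$ on pairs $(x,y)$, define

$$G(\nu)=\int D(x)^TD(x)\,d\nu,\qquad K(\nu)=G(\nu)^\dagger\int D(x)^TD(y)\,d\nu .$$

Let $\mu_N$ be the empirical measure of the pairs $(x_i,y_i)$, $i\le N$, where $y_i=T(x_i)$. Then $K_N=K(\mu_N)$ is the noise-free EDMD matrix. If $D\circ T=DK_{\rm Exact}$ and $G(\mu_N)$ is invertible, then $K_N=K_{\rm Exact}$.

### B. Entire Functions

For $s,t\in\mathbb C^n$, put $\varphi_\nu(s,t)=\int e^{i(s\cdot x+t\cdot y)}d\nu$ and $\psi_\nu(t)=\varphi_\nu(0,t)$. Besides textbook complex analysis, we use the following results.

**(F1)** (Titchmarsh; see [16].) Suppose the support of a probability measure on $\mathbb R$ has a convex hull of finite length $l$. Then its Fourier transform has $lr/\pi+o(r)$ zeros in $|\zeta|\le r$.

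**(F2)** (Henkin, Grauert–Lieb; see [17].) On a ball of radius $r$ in $\mathbb C^n$, every smooth $\bar\partial$-closed $(0,1)$-form bounded by $\varepsilon$ equals $\bar\partial v$ for some $v$ with $|v|\le C_nr\varepsilon$.

**(F3)** (Jackson, Bernstein; see [18].) On the cube $[-2R,2R]^{2n}$, polynomials of degree $j$ approximate a $C^p$ function within $Cj^{-p}$ and an analytic function within $Ce^{-cj}$. A polynomial $P$ of degree $j$ bounded by $w$ on this cube satisfies $|P(\xi+z)|\le we^{Cj|z|}$ for $\xi\in\mathbb B\times\mathbb B$ and $z\in\mathbb C^{2n}$.

**Lemma 2.1:** *(Division):* Let $f,g$ be holomorphic near the ball $|z|\le2r$. Suppose $f(0)=1$, and $|f|\le e^A$ and $|fg|\le\varepsilon$ on this ball. Then $|g|\le\varepsilon e^{3A}$ for $|z|\le r$.

*Proof:* Restrict to a complex line through $0$. On the circle of radius $2r$, the mean of $\log|f|$ is nonnegative, so the mean of its negative part is at most $A$. Bound $\log|g|$ by its Poisson integral, whose kernel is at most $3$ for $|z|\le r$. ∎

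**Lemma 2.2:** *(Bounded Multipliers):* For all $r_1,\gamma>0$ there is $r_2$ with the following property. Let $\nu\in\mathcal P$, and let $\beta$ be holomorphic and $\mathbb C^n$-valued on $|t|<r_2$, with $\beta(0)=0$ and

$$|\beta(t)|\,|\psi_\nu(t)|\le\psi_\nu(i\operatorname{Im}t).\tag{1}$$

Then $|\beta(t)|\le\gamma$ for $|t|\le r_1$.

*Proof:* Otherwise, take counterexamples with $r_2\to\infty$. They are locally bounded by Lemma 2.1. Montel's theorem and compactness of $\mathcal P$ give an entire $\beta\not\equiv0$, with $\beta(0)=0$, that satisfies (1) for some $\nu$.

Fix a real unit vector $u$. Put $f(\zeta)=\psi_\nu(\zeta u)$, and let $l$ be the length of the convex hull of the support of $u\cdot y$. On $|\zeta|=r$, the mean of $\log f(i\operatorname{Im}\zeta)$ is at most $lr/\pi$. The mean of $\log|f|$ is $lr/\pi+o(r)$, by (F1) and Jensen's formula. Since $|f(\zeta)|\le f(i\operatorname{Im}\zeta)$, (1) shows that the mean of $\log^+|\beta(\zeta u)|$ is $o(r)$.

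Thus $\beta(\zeta u)$ has exponential type zero. By (1), it is bounded on the imaginary axis, so it is constant by the Phragmén–Lindelöf principle. Hence $\beta$ vanishes on $\mathbb R^n$, and therefore everywhere, a contradiction. ∎

## III. PROBLEM STATEMENT

We seek to estimate $K_N$ from noisy pairs $(\tilde x_i,\tilde y_i)$. The states $x_i$ are deterministic. Random states independent of the noise are covered by conditioning.

**Assumption 3.1:** The state space $\mathcal M\subset\mathbb B$ is compact, $R$ is known, and $T$ and $D$ are continuous.

**Assumption 3.2:** The data are $\tilde x_i=x_i+e_{\iota(i)}$ and $\tilde y_i=y_i+e_{\iota'(i)}$. The $e_j$ are i.i.d. with mean zero and unknown distribution. The index maps $\iota,\iota'$ are injective, and $\iota(i)\ne\iota'(i)$.

**Assumption 3.3:** There is $\lambda>0$ such that $G(\mu_N)\succeq\lambda I$ for all large $N$.

Assumption 3.2 covers independent pairs, as well as trajectories with $\tilde y_i=\tilde x_{i+1}$. The noise mean must be fixed, since shifting the states by $v$ and the noise by $-v$ leaves the data unchanged.

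**Remark 3.4:** *(Relation to [1]):* We do not require independent rows, a limiting Gram matrix, or a nondegenerate lifted noise covariance. On the other hand, [1, Theorem 4.6] does not impose compactness, continuity, or centered noise, so our results do not contain every instance of it. □

## IV. NOISE-BLIND EXTENDED DYNAMIC MODE DECOMPOSITION

### A. A Contrast that Eliminates the Noise

Let $\hat\varphi(s,t)=\frac1N\sum_ie^{i(s\cdot\tilde x_i+t\cdot\tilde y_i)}$ and $\hat\psi(t)=\hat\varphi(0,t)$. Let $M$ be the characteristic function of the noise, so that $\mathbb E\hat\varphi(s,t)=M(s)M(t)\varphi_{\mu_N}(s,t)$. Define

$$\begin{aligned}H_{\mu,\nu}(s,t)&=\varphi_\mu(s,t)\psi_\nu(s)\psi_\nu(t)-\varphi_\nu(s,t)\psi_\mu(s)\psi_\mu(t),\\ \hat H_\nu(s,t)&=\hat\varphi(s,t)\psi_\nu(s)\psi_\nu(t)-\varphi_\nu(s,t)\hat\psi(s)\hat\psi(t).\end{aligned}$$

Replacing $\hat\varphi,\hat\psi$ by their means turns $\hat H_\nu$ into $M(s)M(t)H_{\mu_N,\nu}$. Let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on real $|s|,|t|\le1$. All transforms are bounded by one there, so for every $\nu\in\mathcal P$,

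$$\|\hat H_\nu-M(s)M(t)H_{\mu_N,\nu}\|\le Z_N:=\|\hat\varphi-\mathbb E\hat\varphi\|+2\|\hat\psi-\mathbb E\hat\psi\|.\tag{2}$$

Each pair shares noise with at most two other pairs, which gives $\mathbb EZ_N^2\le27/N$. Changing one $e_j$ changes $Z_N$ by at most $12/N$. By McDiarmid's inequality and the Borel–Cantelli lemma, almost surely $Z_N\le N^{-1/4}$ for all large $N$.

### B. A Method Based on Complex Zeros

A small contrast does not prevent $\nu$ from absorbing part of the noise. To prevent this, define

$$J_u(\nu)=\sum_{\zeta:\,\psi_\nu(\zeta u)=0}|\zeta|^{-2},\qquad J(\nu)=\int_{S^{n-1}}J_u(\nu)\,du,$$

where zeros are counted with multiplicity. There are no zeros in $|\zeta|\le1/(2R)$, and Jensen's formula allows at most $eRr$ in $|\zeta|\le r$. The tails of the sum are therefore uniformly small. By Hurwitz's theorem, $J_u(\nu)$ is jointly continuous in $(u,\nu)$.

Let $\nu_N$ solve

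$$\underset{\nu\in\mathcal P}{\text{minimize}}\ \ J(\nu)\qquad\text{subject to}\quad\|\hat H_\nu\|\le N^{-1/4},\tag{3}$$

with $\nu_N=\delta_0$ if the problem is infeasible. Here and below, compactness and continuity provide measurable minimizers. Let $\hat\nu_N$ be the translate of $\nu_N$ by $(v_N,v_N)$, where $v_N=\frac1N\sum_i\tilde y_i-\int y\,d\nu_N$.

**Theorem 4.1:** *(Strong Consistency without a Noise Model):* Under Assumptions 3.1–3.3, $K(\hat\nu_N)-K_N\to0$ almost surely. In particular, $K(\hat\nu_N)\to K_{\rm Exact}$ almost surely if the dictionary is invariant.

*Proof:* Work on the almost sure event on which $Z_N\le N^{-1/4}$ eventually and $\bar e_N:=\frac1N\sum_ie_{\iota'(i)}\to0$. Every subsequence has a further subsequence along which $\mu_N\to\mu$ and $\nu_N\to\nu$. The measure $\mu$ is supported on the graph of $T$.

Since $H_{\mu_N,\mu_N}=0$, (2) shows that $\mu_N$ is eventually feasible. Hence $J(\nu)\le J(\mu)$. By (2) again, $M(s)M(t)H_{\mu,\nu}=0$ for real $|s|,|t|\le1$. As $M\neq0$ near the origin, the entire function $H_{\mu,\nu}$ vanishes identically. Thus

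$$\psi_\nu(\zeta u)\,\big[\varphi_\mu(s,\zeta u)\psi_\nu(s)\big]=\psi_\mu(\zeta u)\,\big[\varphi_\nu(s,\zeta u)\psi_\mu(s)\big].$$

Fix $u$ and $\zeta_0\in\mathbb C$. The function $\varphi_\mu(\cdot,\zeta_0u)$ is the transform of the first marginal of $\mu$ multiplied by the nonvanishing density $e^{i\zeta_0u\cdot T(x)}$. It is therefore not identically zero, and some $s$ makes the left bracket nonzero at $\zeta_0$. It follows that every zero of $\psi_\mu(\zeta u)$ is a zero of $\psi_\nu(\zeta u)$, with at least the same multiplicity.

Consequently $J_u(\nu)\ge J_u(\mu)$ for every $u$. Together with $J(\nu)\le J(\mu)$ and continuity in $u$, this forces equality, so the zeros coincide. Hadamard's factorization gives $\psi_\nu(t)=e^{iv\cdot t}\psi_\mu(t)$, where $v=\int y\,d(\nu-\mu)$. The identity $H_{\mu,\nu}=0$ now shows that $\nu$ is the translate of $\mu$ by $(v,v)$.

Since $v_N\to-v$, we get $\hat\nu_N\to\mu$, with uniformly bounded supports. Finally, $G(\mu)\succeq\lambda I$, so $K(\hat\nu_N)$ and $K_N$ both tend to $K(\mu)$ along the subsequence. ∎

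## V. CONVERGENCE RATES FOR STATE-INCLUSIVE DICTIONARIES

### A. The Method and Its Rates

**Assumption 5.1:** The bound $\lambda$ is known, and $T(x)^T=D(x)\Theta$ on $\mathcal M$ for some unknown matrix $\Theta$.

The second condition holds for invariant dictionaries that contain the state. Indeed, if $x^T=D(x)\Pi$, one can take $\Theta=K_{\rm Exact}\Pi$.

Let $\mathcal G$ consist of all $\nu\in\mathcal P$ such that $G(\nu)\succeq\lambda I$ and $y^T=D(x)\Theta$ holds $\nu$-almost surely for some $\Theta$. This matrix equals $\Theta(\nu)=G(\nu)^{-1}\int D(x)^Ty^Td\nu$. Hence it is uniformly bounded, and $\mathcal G$ is compact. Write $\theta_\nu(x)=(D(x)\Theta(\nu))^T$. We define $\hat K_N=K(\hat\nu)$, where $\hat\nu$ solves

$$\underset{\nu\in\mathcal G}{\text{minimize}}\quad\|\hat H_\nu\|+\Big|\int y\,d\nu-\frac1N\sum_i\tilde y_i\Big|.\tag{4}$$

**Theorem 5.2:** *(Rates without a Noise Model):* Let Assumptions 3.1–3.3 and 5.1 hold, and let $\mathbb E|e_1|^2\le\sigma^2$. For all large $N$, the error $\mathbb E\|\hat K_N-K_N\|_F$ is at most

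1. $Ch_N^{\,p}$, if $D$ is $C^p$ with $p>1$;
2. $Ce^{-c/h_N}$, if $D$ is real-analytic;
3. $CN^{-c}$, if $D$ is entire of finite order;
4. $CN^{-1/2}e^{C/h_N}=N^{-1/2+o(1)}$, if $D$ is entire of exponential type;
5. $CN^{-1/2}$, if $D$ is entire of exponential type, $\mathbb Ee^{|e_1|^2/\sigma^2}\le2$, and (4) uses the norm of $L^2(\mathbb C^{2n},e^{-|s|^3-|t|^3})$.

The constants depend only on $n,R,\lambda,\sigma$, and $D$. So does the threshold for $N$, once $G(\mu_N)\succeq\lambda I$. In cases 1 and 2, the dependence on $D$ is only through $N_d$ and its norm in the respective class, taken on $[-2R,2R]^n$ or on a fixed complex neighborhood of it. □

The same estimator serves cases 1–4. Case 3 includes Gaussian radial basis functions. Cases 4 and 5 include polynomials, sinusoids, and their products. In every case $D$ is Lipschitz on $\mathbb B$, so the maps $\theta_\nu$ have a common Lipschitz constant $L\ge1$.

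### B. Approximate Factorization

We first show that two measures with a small contrast differ by a factor without zeros.

**Lemma 5.3:** *(Factorization):* There is $C_0$ with the following property. Let $\mu,\nu\in\mathcal G$ and $\rho\ge1$. Suppose $|H_{\mu,\nu}|\le\varepsilon\le e^{-C_0\rho}$ for complex $|s|,|t|\le C_0\rho$. Then there is a holomorphic function $b$ such that $b(0)=0$ and, for $|s|,|t|\le3\rho/2$,

$$|b|\le C_0\rho,\qquad|\nabla^2b|\le C_0/\rho,\qquad|\varphi_\nu(s,t)-e^{b(s)+b(t)}\varphi_\mu(s,t)|\le\varepsilon e^{C_0\rho}.$$

*Proof:* Call a quantity *negligible* if it is at most $\varepsilon e^{C\rho}$. The constants $C$ below do not depend on $C_0$, which is chosen last.

*Step 1: a lower bound.* Fix $|t|\le8\rho$, and put $\mu_*=e^{-\operatorname{Im}t\cdot y}\mu$. Choose a nonnegative Schwartz function $\kappa$ on $\mathbb R^n$, with spectrum in the unit ball and $\kappa\ge1$ on $[-1,1]^n$. Let $\Lambda=8LA\rho$, with $A\ge\sqrt n$ to be fixed, and consider

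$$I=\iint\kappa(\Lambda(x-x'))\cos\big(\operatorname{Re}t\cdot(y-y')\big)\,d\mu_*\,d\mu_* .$$

Fourier inversion gives $I\le C\sup_{|s|\le\Lambda}|\varphi_\mu(s,t)|^2$.

Partition the $x$-space into cubes $Q$ of side $1/\Lambda$, with $\mu_*$-masses $m_Q$, and put $\Sigma=\sum_Q m_Q^2$. When $\Lambda|x-x'|\le A$, the Lipschitz bound makes the cosine at least $1/2$. These pairs contribute at least $\Sigma/2$ to $I$. By Cauchy–Schwarz, the other pairs contribute in absolute value at most

$$\Sigma\sum_{j\in\mathbb Z^n}\sup\{\kappa(v):v\in j+[-1,1]^n,\ |v|>A\}.$$

This is at most $\Sigma/4$ for a suitable $A=A(n)$. The total mass of $\mu_*$ is at least $e^{-8R\rho}$, and it occupies at most $C\rho^n$ cubes. Hence $\sup_{|s|\le\Lambda}|\varphi_\mu(s,t)|\ge e^{-C\rho}$. The same holds for $\nu$.

*Step 2: an almost holomorphic ratio.* Regard

$$U(t)=\varphi_\mu(\cdot,t)\psi_\nu(\cdot),\qquad V(t)=\varphi_\nu(\cdot,t)\psi_\mu(\cdot)$$

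as elements of $L^2$ of the complex ball $|s|\le3\Lambda$. By Step 1, Lemma 2.1, and the sub-mean value inequality, their norms are at least $e^{-C\rho}$. Their norms and those of their $t$-derivatives are at most $e^{C\rho}$.

We have $H(\cdot,t)=\psi_\nu(t)U(t)-\psi_\mu(t)V(t)$, where $H=H_{\mu,\nu}$. Therefore

$$\psi_\mu(t)\big[U(t)(s)V(t)(s')-U(t)(s')V(t)(s)\big]=U(t)(s')H(s,t)-U(t)(s)H(s',t).$$

By Lemma 2.1, the bracket is negligible for $|t|\le4\rho$. Put $g_0=\langle V,U\rangle/\langle U,U\rangle$. Lagrange's identity shows that $V-g_0U$ is negligible. So is

$$\bar\partial_jg_0=\langle V-g_0U,\partial_jU\rangle/\langle U,U\rangle .$$

*Step 3: correction.* By (F2), a negligible change of $g_0$ gives a holomorphic $g$ on $|t|<4\rho$. Since $V-gU$ is negligible, $e^{-C\rho}\le|g|\le e^{C\rho}$ once $C_0$ is large. The identity

$$(\psi_\nu-g\psi_\mu)U=H+\psi_\mu(V-gU)$$

shows that $\psi_\nu-g\psi_\mu$ is negligible. In particular, we may normalize so that $g(0)=1$.

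Substituting into the definition of $H$, we find that $\psi_\mu(s)\psi_\mu(t)[g(s)g(t)\varphi_\mu-\varphi_\nu]$ is negligible for $|s|,|t|\le3\rho$. Apply Lemma 2.1 in each variable and set $b=\log g$. The Borel–Carathéodory and Cauchy inequalities give the bounds on $b$. ∎

### C. Stability

We say that an entire function $F$ on $\mathbb C^{2n}$ has *bandwidth $r$ and size $w$* if $|\partial^\alpha F|\le w(r/4n)^{|\alpha|}$ on $\mathbb B\times\mathbb B$ for all $\alpha$. By Cauchy's inequalities, the bound $|F(\xi+z)|\le we^{r|z|}$ for all $\xi\in\mathbb B\times\mathbb B$ implies bandwidth $4ner$ and size $w$.

Let $\mathcal F$ consist of the entries of $D(x)$, $D(x)^TD(x)$, $D(x)^Ty^T$, and $D(x)^TD(y)$. Put $d(\mu,\nu)=\max_{F\in\mathcal F}|\int F\,d(\nu-\mu)|$. On $\mathcal G$, the maps $K$ and $\Theta$ are Lipschitz with respect to $d$.

On $\mathbb B\times\mathbb B$, each $F\in\mathcal F$ is a sum $\sum_jF_j$ with the following bandwidths and sizes, for some $\gamma\in(0,1)$.

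| Case | Bandwidth $r_j$ | Size $w_j$ |
|---|---|---|
| 1 | $C2^j$ | $Cr_j^{-p}$ |
| 2 | $Cj$ | $Ce^{-\gamma r_j}$ |
| 3 | $Cj^{1-\gamma}$ | $C^jj^{-\gamma j}$ |
| 4, 5 | $C$ (one term) | $C$ |

In cases 1 and 2, telescope the approximants in (F3). In case 3, we have $|F(z)|\le Ce^{|z|^q}$ for some $q>1$. The homogeneous Taylor term of degree $j$ is then at most $C^jj^{-j/q}|z|^j$. Use $|z|^j\le(j/r)^je^{r|z|}$ with $r=j^{1-\gamma}$ and $\gamma=1/(2q)$.

In all cases $\sum_jw_jr_j<\infty$. Write $\tau(r)=\sum_{r_j>r}w_j$.

**Lemma 5.4:** *(Transfer to Observables):* Let $\omega,\omega'$ be complex measures on $\mathbb B\times\mathbb B$, with Fourier transforms $\hat\omega,\hat\omega'$. Suppose $|\hat\omega'-\Gamma\hat\omega|\le\varepsilon'$ on $|z|\le r$, with $\Gamma$ holomorphic. If $F$ has bandwidth $r$ and size $w$, then

$$\Big|\int F\,d(\omega'-\omega)\Big|\le4^nw\Big(\|\omega\|_{TV}\sup_{|z|\le r}|\Gamma-1|+\varepsilon'\Big).$$

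*Proof:* Put $E=\hat\omega'-\Gamma\hat\omega$, and denote Taylor coefficients at $0$ by subscripts. Expanding $F$ at $0$ gives

$$\int F\,d(\omega'-\omega)=\sum_\alpha(-i)^{|\alpha|}\Big[(\Gamma-1)_\alpha\int\partial^\alpha F\,d\omega+E_\alpha\,\partial^\alpha F(0)\Big].$$

Cauchy's inequalities on the polydisc of radius $r/2n$ justify the rearrangement and give the bound, since $\sum_\alpha2^{-|\alpha|}=4^n$. ∎

**Proposition 5.5:** *(Stability of the Contrast):* There are $a,\rho_0,c,C>0$ with the following property. Let $\mu,\nu\in\mathcal G$ and $\rho\ge\rho_0$. Suppose $|H_{\mu,\nu}|\le\varepsilon$ for complex $|s|,|t|\le a\rho$, and

$$\varepsilon_1:=\varepsilon e^{a\rho}+\Big|\int y\,d(\nu-\mu)\Big|\le\rho^{-2}.$$

Then $d(\mu,\nu)\le C(\varepsilon_1+\delta_\rho+\tau(c\rho))$. Here $\delta_\rho=\rho^{-p}$ in case 1, $\delta_\rho=e^{-c\rho}$ in case 2, and $\delta_\rho=0$ otherwise.

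*Proof:* Take $b$ from Lemma 5.3. Choose $a\ge C_0$ so large that all negligible terms below are at most $\varepsilon_1e^{-R\rho}$. By Cauchy's inequalities, both $\psi_\nu-e^b\psi_\mu$ and its gradient are negligible on $|t|\le\rho$. In particular, $|\nabla b(0)|\le2\varepsilon_1$. Put

$$\beta=\nabla b-\nabla b(0),\qquad S(r)=\sup_{|t|\le r}|\beta(t)|.$$

Then $S(r)\le Cr/\rho$ for $r\le\rho$.

Fix a small $c_0\le1/4$. Let $\Omega$ be the largest $r\le c_0\rho$ with $rS(r)\le1$, so that $\Omega\ge c\sqrt\rho$. In case 2, write $\delta_\rho=e^{-c_1\rho}$, with $c_1$ to be chosen. Define

$$\eta=\varepsilon_1+\delta_\rho+\tau(\Omega)+X,\qquad X=\sum_{r_j\le\Omega}w_jr_jS(r_j).$$

Since $X\le\sum_jw_j\min(1,Cr_j^2/\rho)$, we have $\eta\le1/e$ for large $\rho$.

For $|s|,|t|\le r\le\Omega$, we have $|e^{b(s)+b(t)}-1|\le Cr(S(r)+\varepsilon_1)$. Apply Lemma 5.4 to the terms with $r_j\le\Omega$, and bound the other terms by their sizes. This gives

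$$d(\mu,\nu)\le C\eta,\qquad\sup_{\mathbb B}|\theta_\nu-\theta_\mu|\le C\eta.\tag{5}$$

We may therefore assume $\eta>0$. It remains to bound $\eta$.

*Step 1: tilting.* Fix $|t|\le\rho$. Let $\omega$ and $\omega'$ be the $x$-marginals of $e^{it\cdot y}\mu$ and $e^{-b(t)}e^{it\cdot y}\nu$, placed on $\mathbb B\times\{0\}$. Their transforms satisfy $\hat\omega'=e^{b(s)}\hat\omega$ up to a negligible error.

Put $P=\psi_\mu(i\operatorname{Im}t)$, which is at least $e^{-R\rho}$. Then $\|\omega\|_{TV}\le P$. Moreover,

$$\|\omega'\|_{TV}\le|e^{-b(t)}|\,\psi_\nu(i\operatorname{Im}t)\le CPe^{C|t||\operatorname{Re}t|/\rho},$$

because $|b(t)-b(i\operatorname{Im}t)|\le|\operatorname{Re}t|(C|t|/\rho+2\varepsilon_1)$.

Both measures lie on graphs, so up to a negligible error,

$$\psi_\mu\nabla b=e^{-b}\nabla\psi_\nu-\nabla\psi_\mu=i\int\theta_\nu\,d(\omega'-\omega)+i\int(\theta_\nu-\theta_\mu)\,d\omega .$$

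The components of $\theta_\nu$ are bounded linear combinations of elements of $\mathcal F$. Estimate the first integral with Lemma 5.4 as before, and the second with (5). We obtain

$$|\beta(t)|\,|\psi_\mu(t)|\le C\eta\,\psi_\mu(i\operatorname{Im}t)\,e^{C|t||\operatorname{Re}t|/\rho},\qquad|t|\le\rho.\tag{6}$$

*Step 2: leaving the imaginary subspace.* By (6), $|\beta|\le C\eta$ at purely imaginary points. Also, $|\beta|\le C$ throughout $|t|\le\rho$.

For $|t|\le\rho/4$ with $\operatorname{Re}t\neq0$, consider $\zeta\mapsto\beta(i\operatorname{Im}t+\zeta\operatorname{Re}t/|\operatorname{Re}t|)$ on the right half-disc of radius $\rho/2$. Seen from $\zeta=|\operatorname{Re}t|$, the semicircle has harmonic measure at most $C|t|/\rho$. The two-constants theorem gives $|\beta(t)|\le C\eta^{1-C|t|/\rho}$.

Put $\ell=\log(1/\eta)\ge1$. Since $\beta(0)=0$, Schwarz's lemma on the ball of radius $\rho/(4\ell)$ upgrades this bound to

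$$S(r)\le C\eta\,\frac{\ell r}{\rho}\,e^{C\ell r/\rho},\qquad r\le\rho/4.\tag{7}$$

The constants in (6) and (7) do not depend on $c_0$ or $c_1$.

*Step 3: contraction.* We claim that $X\le\eta/2$. Put $p'=\min(p,2)$ in case 1, and $p'=2$ otherwise.

In case 1, $\ell\le p\log\rho$, so (7) gives

$$X\le C\eta\,\rho^{\,1-p'+Cpc_0}\log^2\rho.$$

Since $p'>1$, the claim follows for small $c_0$ and large $\rho$.

In case 2, $\ell\le c_1\rho$, so (7) gives $X\le C\eta c_1\sum_jr_j^2e^{(Cc_1-\gamma)r_j}$. The claim follows for small $c_1$.

In cases 3–5, $\sum_jw_jr_je^{Ar_j}<\infty$ for every $A$. By (6) and Lemma 2.1, $S(r)\le C\eta e^{Cr}$ for $r\le\rho/2$. Hence we can fix $\bar r$ so that the terms with $r_j>\bar r$ contribute at most $\eta/4$. For any fixed $r_2$, the exponential in (6) is at most $e^C$ on $|t|\le r_2$ once $\rho\ge r_2^2$. Lemma 2.2, applied to $\beta/(C\eta)$, then makes $S(\bar r)/\eta$ as small as desired for large $\rho$. The remaining terms thus contribute at most $\eta/4$.

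In every case we conclude that

$$\eta\le2(\varepsilon_1+\delta_\rho+\tau(\Omega))\le C\Omega^{-p'}.\tag{8}$$

*Step 4: the cutoff is maximal.* Fix $\chi\in(1/p',1)$. For small $c_0$, (7) and (8) give

$$\Omega S(\Omega)\le C\Omega^2\rho^{-1}\eta^{\chi}\le C\rho^{1-\chi p'}<1$$

when $\rho$ is large. By continuity and maximality, $\Omega=c_0\rho$. Now (5) and (8) prove the proposition. ∎

### D. Proof of Theorem 5.2

Write $H=H_{\mu_N,\hat\nu}$ and

$$W=\sup_{\nu\in\mathcal G}\|\hat H_\nu-M(s)M(t)H_{\mu_N,\nu}\|+|\bar e_N|.$$

Since $\mu_N\in\mathcal G$, the minimum in (4) is at most $W$. Therefore

$$\|M(s)M(t)H\|+\Big|\int y\,d(\hat\nu-\mu_N)\Big|\le2W.\tag{9}$$

Note also that $d$ and $K$ are bounded on $\mathcal G$.

*Cases 1–4.* By (2), $\mathbb EW^2\le C/N$. Since $|M(t)|\ge1/2$ for real $|t|\le1/\sigma$, the $L^2$ norm of $H$ on a fixed real cube about $0$ is at most $CW$.

The function $H$ is the transform of a signed measure of total variation at most $2$, supported in the ball of radius $4R$. Its Taylor remainder of order $k$ is thus at most $(Cr)^ke^{Cr}/k!$ for $|s|,|t|\le r$. On the real cube, the Taylor polynomial has $L^2$ norm at most $CW+C^k/k!$. Expanding this polynomial in tensor Legendre polynomials gives, for $r\ge1$,

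$$\sup_{|s|,|t|\le r}|H|\le(Cr)^k\big(W+e^{Cr}/k!\big).\tag{10}$$

In cases 1–3, take $k=\lfloor1/(4h_N)\rfloor$, so that $k!\le N^{1/4}$. Outside an event of probability at most $CN^{-1/2}$, we have $W\le N^{-1/4}$. Then (9) and (10) allow

$$\varepsilon_1\le(C\rho/k)^ke^{C\rho}+2N^{-1/4}.$$

In cases 1 and 2, choose $\rho=c'k$ with $c'$ small enough that $\varepsilon_1\le2e^{-k}$. Proposition 5.5 gives the errors $Ck^{-p}$ and $Ce^{-ck}$, respectively. In case 3, choose $\rho=k^{1-\gamma}$. Then $\varepsilon_1$ and $\tau(c\rho)$ are both at most $Ce^{-ck\log k}\le CN^{-c}$.

In case 4, fix $\rho\ge\rho_0$ with $\tau(c\rho)=0$. Then $d(\mu_N,\hat\nu)\le C\varepsilon_1$. This holds even if $\varepsilon_1>\rho^{-2}$, because $d$ is bounded. Take $k=\lceil1/h_N\rceil$ in (10). Since $k!\ge\sqrt N$ for large $N$, we get $\mathbb E\varepsilon_1\le C^kN^{-1/2}$.

*Case 5.* For complex $s,t$, sub-Gaussianity gives

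$$\mathbb E|\hat\varphi-\mathbb E\hat\varphi|^2\le CN^{-1}e^{C(|s|^2+|t|^2)},\qquad\mathbb E|\hat\psi(t)|^2\le Ce^{C|t|^2}.$$

The transforms of $\nu$ are at most $e^{R(|s|+|t|)}$, and the weight is a product that dominates all these growth factors. Expanding the difference in the definition of $W$ and using Cauchy–Schwarz gives $\mathbb EW\le CN^{-1/2}$.

Fix $\rho$ as in case 4. The function $M$ is now entire, with $M(0)=1$ and $|M(t)|\le Ce^{C|t|^2}$. By (9) and the sub-mean value inequality, $|M(s)M(t)H|\le CW$ for $|s|,|t|\le2a\rho$. Lemma 2.1, applied in each variable, gives $|H|\le CW$ for $|s|,|t|\le a\rho$. Hence $d(\mu_N,\hat\nu)\le CW$. ∎

## VI. EXAMPLES AND LOWER BOUNDS

Both examples use independent pairs and the following fact. Suppose two distributions on a ball of radius $B$ have equal moments of every degree below $k$. Let $f_0,f_1$ be their convolutions with the standard Gaussian density $\phi$, and let $\Delta$ be the difference of the two distributions. Then

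$$\int\frac{(f_0-f_1)^2}{\phi}=\iint e^{\xi\cdot\xi'}d\Delta(\xi)\,d\Delta(\xi')\le4\sum_{l\ge k}\frac{B^{2l}}{l!}.$$

Take an even $k\sim3/h_N$. The total variation distance between samples of size $N$ from $f_0$ and $f_1$ is then at most $N^{-1/2+o(1)}$. By Le Cam's two-point argument, every estimator errs by at least half the distance between the two targets, with probability at least $1/2-o(1)$, under one of the two models.

Let $j$ have the binomial distribution with parameters $k$ and $1/2$. Its moments of degree below $k$ are the same conditionally on either parity, since $\sum_j(-1)^j\binom kjj^l=0$ for $l<k$.

**Example 6.1** *(Knowing the Noise Does Not Improve Cases 1 and 2):* Let the noise be standard Gaussian and known. On $[0,2]\times[-2,2]$, put

$$g(x_1)=1+a\cos(\pi kx_1),\qquad D=[x_1,\ x_2,\ g],\qquad T_\pm(x)=\big(x_1,(1\mp a)g(x_1)\big).$$

For small $a>0$, both maps preserve this rectangle. The dictionary contains the state and is invariant for both maps. The two Koopman matrices differ by $2a$ in one entry.

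Sample $x_1=m+j/k$, with $m$ uniform on $\{0,1\}$, and let $x_2$ be a random sign, all independently. Condition $j$ to be even for $T_+$ and odd for $T_-$. In both models $y=(x_1,1-a^2)$, so the moments of $(x,y)$ of degree below $k$ agree. The population Gram matrices are uniformly positive definite, so the empirical ones exceed a fixed $\lambda I$ with probability tending to one.

For large $N$, every estimator therefore errs by at least $a$, with probability at least $1/3$, for some admissible deterministic choice of states. With $a=k^{-p}$, the dictionaries stay bounded in $C^p$, and $a\ge ch_N^p$. With $a=e^{-\pi k}$, they stay bounded on a fixed complex neighborhood, and $a\ge e^{-C/h_N}$. Thus, over these classes with $n=2$, case 1 is minimax optimal, and case 2 is optimal up to the value of $c$. □

**Example 6.2** *(Invariance Alone Does Not Give a Polynomial Rate):* Let $n=3$, $R=2$, $D(x)=x_2+x_1^2$, and $a=1/k$. Let $\epsilon$ be a random sign independent of $j$.

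In the first model, $T=0$ and $x=(0,1,j/k)$, so $K_{\rm Exact}=0$. The noise is a standard Gaussian vector plus an independent term $\pm a$, with a fair sign, in the first coordinate.

In the second model, the noise is standard Gaussian, $x=(a\epsilon,1,j/k)$, and

$$T(x)=\big(f(x_3),\ K'D(x)-f(x_3)^2,\ 0\big),\qquad f(x_3)=a\cos(\pi kx_3),\qquad K'=\frac{a^2}{1+a^2}.$$

These maps are uniformly Lipschitz and preserve $\mathbb B$ for large $k$. They satisfy $D\circ T=K'D$, and $y=(a(-1)^j,0,0)$ on the data.

The Gram matrix is at least $1$ in both models. Before the Gaussian noise is added, the two distributions differ only in that an independent sign replaces $(-1)^j$. Their moments of degree below $k$ therefore agree. Hence no estimator has uniform error $o(h_N^2)$, although the dictionary is a fixed invariant polynomial and the noise is sub-Gaussian. The spanning condition in Assumption 5.1 cannot be replaced by invariance alone. □

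## VII. CONCLUSIONS

We have shown that, on a compact state space with persistent excitation and centered i.i.d. noise, the noise-free EDMD matrix of any continuous system and dictionary can be recovered without a noise model. When the dictionary spans the components of the dynamics and the noise has finite variance, ignorance of the noise does not change the minimax rate over $C^p$ classes with $p>1$. For dictionaries of exponential type and sub-Gaussian noise, the rate $N^{-1/2}$ is attained. The best exponent in case 3, rates for $p\le1$, and efficient algorithms for (3) and (4) are not settled here.
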